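\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lo}[1]{\mathsf{#1}}
\newcommand{\op}{\oplus_\subseteq}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\eps}{\varepsilon}

\title{The Modal Depth of Hard Diamond-free Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Achilleos showed that serial modal logics connected by axioms $\Box_i\phi\to\Box_j\phi$ can be hard on diamond-free formulas with one variable, and proposed studying the effect of modal depth. We determine this effect for every such combination of $\lo{D}$, $\lo{T}$, $\lo{D4}$, $\lo{S4}$, and $\lo{S5}$. For diamond-free formulas with a fixed number of variables, the optimal dependence of the running time on the depth $d$ is constant, or singly, doubly, or triply exponential, or a tower of exponentials of height $\rho d\pm O(1)$, where $\rho\in\{\frac12,\frac23,\frac34,\ldots\}\cup\{1\}$. Every possibility occurs. The lower bounds assume the Exponential Time Hypothesis in the elementary cases and $\lo{P}\neq\lo{PSPACE}$ in the tower cases; they are unconditional whenever $\frac12<\rho<1$. For Achilleos' logic $\lo{D}_2\op\lo{K4}$ there is a constant $c$ such that satisfiability of diamond-free, 1-variable formulas of length $n$ is in $\lo{P}$ up to depth $\log^*n-c$ and $\lo{EXP}$-complete up to depth $\log^*n+c$.
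\end{abstract}

\section{Introduction}

Satisfiability is $\lo{PSPACE}$-hard for many basic modal logics \cite{Ladner}, and it can become $\lo{EXP}$-hard when two logics are joined by an axiom $\Box_2\phi\to\Box_1\phi$ \cite{Demri}. Much work has gone into finding which parts of the syntax are responsible. Bounding the number of variables often does not help \cite{Halpern,CR}, while the effect of removing operators depends on which ones remain \cite{HSS}.

Achilleos \cite{Ach} removed the diamonds from formulas in negation normal form and kept only one variable. He showed that seriality and inclusion axioms can still make satisfiability $\lo{PSPACE}$- or $\lo{EXP}$-complete. His $\lo{EXP}$-complete example is $\lo{D}_2\op\lo{K4}$, whose frames have two serial relations contained in a transitive one. The 1-variable formulas in that reduction are deep, since the $j$th variable is simulated by about $j$ nested boxes. Limiting the modal depth is one of the directions that \cite{Ach} leaves open. We ask how shallow the hard formulas can be made.

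The closest earlier results concern the full language of $\lo{K}$. Halpern \cite{Halpern} gave a linear-time algorithm for bounded depth and boundedly many variables. Achilleos, Lampis, and Mitsou \cite{ALM} proved that, unless $\lo{P}=\lo{NP}$, the best possible dependence on the depth $d$ is a tower of exponentials of height $d\pm O(1)$. Their reduction uses diamonds to give a state arbitrarily many successors. A diamond-free formula can only force a bounded number of new states at each step, and the translation that removes diamonds in \cite{Ach} multiplies the depth by the logarithm of the formula's size. So the argument does not transfer, and for many logics neither does its conclusion.

In this paper we settle the question for all combinations of $\lo{D}$, $\lo{T}$, $\lo{D4}$, $\lo{S4}$, and $\lo{S5}$ by inclusion axioms, for a fixed number of variables. We give each logic a \emph{rank} $m\in\{0,1,\ldots,\infty\}$, which is easily read off its description. At rank $0$ the dependence on $d$ is at most triply exponential, and our bounds are tight under the Exponential Time Hypothesis (ETH). At positive rank, let $\rho=m/(m+1)$, with $\rho=1$ for $m=\infty$. Then satisfiability of diamond-free, 1-variable formulas of length $n$ passes from $\lo{P}$ to $\lo{PSPACE}$-hard, or to $\lo{EXP}$-hard, within an additive constant of depth $\frac1\rho\log^*n$. Also, with no complexity assumption, the number of states needed to satisfy such formulas of depth $d$ is in the worst case a tower of height $\rho d\pm O(1)$. Table \ref{tab} gives examples.

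\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
\hline
Logic & Rank & Dependence on $d$\\
\hline
$\lo{D4}$, \ $\lo{D4}\op\lo{K4}$ & $0$ & $O(1)$\\
$\lo{D}$ & $0$ & $\exp_1(\Theta(d))$\\
$\lo{D}_2\op\lo{K}$, \ $\lo{D}\op\lo{K4}$, \ $\lo{D4}_2\op\lo{K4}$ & $0$ & $\exp_2(\Theta(d))$\\
$\lo{D}_2\op\lo{S5}$ & $0$ & $\exp_3(\Theta(d))$\\
$L_m$ for $m\ge1$ (Example \ref{ex}) & $m$ & $\tow(\frac{m}{m+1}d\pm O(1))$\\
$\lo{D}_2\op\lo{K4}$ & $\infty$ & $\tow(d\pm O(1))$\\
\hline
\end{tabular}
\medskip
\caption{Diamond-free, 1-variable satisfiability at modal depth $d$. The lower bounds shown assume ETH at rank $0$ and $\lo{P}\ne\lo{PSPACE}$ for $L_1$. The others are unconditional.}
\label{tab}
\end{table}

The fraction has a simple source. A box can add an exponential when it ranges over many states that carry independent data. With $m$ nested equivalence relations this can happen $m$ times in a row, from the coarsest relation to the finest. One more box must then be spent on leaving the current class of the coarsest relation, and it adds no exponential. The upper bound shows that no formula can avoid this loss.

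Several of our tools come from earlier work. We use the tableau prefixes of \cite{Ach} as states, and we count types as in \cite{Halpern,ALM}. Naming a number by the numbers of its bit positions goes back to Stockmeyer \cite{Stock}, and was used for parameterized lower bounds in \cite{FG,ALM}. Fiuk \cite{Fiuk} places such numerals in nested equivalence classes and obtains one exponential per relation for the guarded fragment. In our setting a fixed set of relations is reused indefinitely, the numerals must be enforced without existential operators, and the depth spent on each exponential has to be exact.

\section{Multimodal Logics and Satisfiability}

Following \cite{Ach}, a logic is a triple $L=(N,\subset,F)$, where $N$ is a finite nonempty set of agents, $\subset$ is a strict partial order on $N$, and $F(i)\in\{\lo{D},\lo{T},\lo{D4},\lo{S4},\lo{S5}\}$ for $i\in N$. A frame for $L$ has a serial relation $R_i$ for each agent, with $R_j\subseteq R_i$ whenever $j\subset i$. In addition, $R_i$ is reflexive if $F(i)\in\{\lo{T},\lo{S4},\lo{S5}\}$, transitive if $F(i)\in\{\lo{D4},\lo{S4},\lo{S5}\}$, and symmetric if $F(i)=\lo{S5}$. In the first two cases we call the agent itself \emph{reflexive} or \emph{transitive}, respectively. We write $j\subseteq i$ for ``$j\subset i$ or $j=i$'', and $R_i(w)$ for the set of $R_i$-successors of $w$.

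The logic $M_2\op M'$ has two incomparable $M$-agents below one $M'$-agent, and $M\op M'$ has one. The upper agent inherits seriality, so for it $\lo{K}$ and $\lo{K4}$ mean the same as $\lo{D}$ and $\lo{D4}$.

Formulas are built from literals, $\top$, and $\bot$ by $\wedge$, $\vee$, $\Box_i$, and $\Diamond_i$, with the usual Kripke semantics. A formula is \emph{diamond-free} if it contains no $\Diamond_i$. Its depth $\md(\phi)$ is the largest number of nested modalities in it. Satisfiability always refers to models on frames for $L$. We fix $L$ and, for upper bounds, the number $v\geq1$ of variables; constants may depend on both.

Let $\exp_0(t)=t$ and $\exp_{h+1}(t)=2^{\exp_h(t)}$. For real $t$, let $\tow(t)=1$ if $t<1$ and $\tow(t)=2^{\tow(t-1)}$ otherwise. Then $\log^*n$ is the least integer $k\ge0$ with $\tow(k)\ge n$. From ETH \cite{IPZ} we only use that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

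\subsubsection*{Rank}

A \emph{generator} is a $\subset$-minimal agent that is not reflexive, and $G$ is the set of generators. For each agent $i$ let
\[
A_i=\{x\in G\mid x\subseteq i\},\qquad
B_i=\bigcup\{A_j\mid j\subseteq i,\ F(j)=\lo{S5}\}.
\]
The \emph{growth} $\gamma(A)$ of a set $A\subseteq G$ is $0$ if $A$ is empty or consists of one $\lo{D4}$-agent; it is $1$ if $A$ consists of one $\lo{D}$-agent or of two $\lo{D4}$-agents; and it is $2$ otherwise. Every proper superset of a set of positive growth has growth $2$. An agent $i$ is \emph{long-range} if it is transitive and $\gamma(A_i)\ge1$.

\begin{definition}\label{def:rank}
The \emph{rank} of $L$ is $\infty$ if
\begin{itemize}
\item[(a)] there are long-range agents $i,j$ with $A_i\not\subseteq A_j$ and $A_j\not\subseteq A_i$, or
\item[(b)] there is a long-range agent $i$ with $\gamma(A_i)=2$ and $B_i\ne A_i$.
\end{itemize}
Otherwise, the sets $A_i\neq G$ with $i$ long-range form a possibly empty chain $C_1\subsetneq\cdots\subsetneq C_m$, and the rank is $m$. We put $\rho=m/(m+1)$ for finite rank $m$, and $\rho=1$ for infinite rank.
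\end{definition}

\begin{example}\label{ex}
Let $L_m$ have $\lo{D}$-agents $x_1,\ldots,x_{m+1}$ and $\lo{S5}$-agents $i_1\subset\cdots\subset i_m$, where $x_j\subset i_k$ iff $j\le k$. Then $A_{i_k}=B_{i_k}=\{x_1,\ldots,x_k\}$, so $L_m$ has rank $m$. The logic $\lo{D}_2\op\lo{K4}$ satisfies (b), whereas $\lo{D}_2\op\lo{S5}$ has rank $0$.
\end{example}

\subsubsection*{Types and Prefixes}

Given a finite set of variables, the \emph{$k$-type} of a state is the set of formulas in these variables, diamonds allowed, that have depth at most $k$ and are true at the state. The $(k+1)$-type of $w$ is determined by its $0$-type and by the sets of $k$-types that occur in the sets $R_i(w)$. In particular, there are finitely many $k$-types. The first lemma is a standard filtration.

\begin{lemma}\label{lem:filt}
If a diamond-free formula of depth at most $d$ is satisfied in a model with $s$ different $d$-types, then it is satisfied in a model with $s$ states.
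\end{lemma}
\begin{proof}
Take the $d$-types that occur as states, and make $p$ true at the types that contain it. Let $t\,S_i\,u$ hold when, for all $\psi$:
\begin{enumerate}
\item $\Box_i\psi\in t$ implies $\psi\in u$;
\item $\Box_k\psi\in t$ implies $\Box_k\psi\in u$, whenever $i\subseteq k$ and $k$ is transitive;
\item $\Box_k\psi\in u$ implies $\Box_k\psi\in t$, whenever $i\subseteq j\subseteq k$, $F(j)=\lo{S5}$, and $k$ is transitive.
\end{enumerate}
The types of $R_i$-related states are $S_i$-related, so $S_i$ is serial, and reflexive when required. If $i\subset i'$, then $\Box_{i'}\psi\in t$ implies $\Box_i\psi\in t$, and hence $S_i\subseteq S_{i'}$. Conditions 2 and 3 are preserved by composition. If $i$ is transitive, then 2 with $k=i$ gives 1 for a composition, so $S_i$ is transitive. If $F(i)=\lo{S5}$ and $t\,S_i\,u$, then $t$ and $u$ contain the same formulas $\Box_k\psi$ for all transitive $k\supseteq i$. Since $\Box_i\psi\in t$ implies $\psi\in t$, we get $u\,S_i\,t$. Thus we have a frame for $L$. By induction and condition 1, every diamond-free member of $t$ is true at $t$.
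\qed
\end{proof}

A word over $G$ is \emph{reduced} if it has no factor $xx$ with $F(x)=\lo{D4}$. The reduced words form a tree $W$ with root $\eps$. For $w\in W$, let $w\cdot x$ be $wx$ if this word is reduced, and $w$ otherwise. We extend this to $w\cdot u$ for words $u$, letter by letter.

The \emph{prefix frame} $\PP=(W,(R_i)_{i\in N})$ is defined by recursion along $\subset$. For $x\in G$, let $R_x(w)=\{w\cdot x\}$; this relation is transitive when $F(x)=\lo{D4}$. For any other agent $i$, let $R_i$ be the closure of $\bigcup_{j\subset i}R_j$ under whichever of reflexivity, symmetry, and transitivity $F(i)$ requires. Every minimal agent is reflexive or a generator, so all relations are serial and $\PP$ is a frame for $L$.

\begin{lemma}\label{lem:tree}
A diamond-free formula is satisfiable iff it is true at the root of $\PP$ under some valuation.
\end{lemma}
\begin{proof}
Suppose that $\MM,a\models\phi$. By Lemma \ref{lem:filt} we may take $\MM$ to be finite. For $x\in G$ choose a function $f_x$ that sends each state of $\MM$ to an $x$-successor. If $F(x)=\lo{D4}$, every state has an $x$-successor with an $x$-edge to itself, so we can choose $f_x$ with $f_x\circ f_x=f_x$. There is then a map $\pi$ from $W$ to $\MM$ with $\pi(\eps)=a$ and $\pi(w\cdot x)=f_x(\pi(w))$. By induction along $\subset$, it sends $R_i$-related words to $i$-related states. Give $w$ the valuation of $\pi(w)$. By induction on formulas, every diamond-free formula true at $\pi(w)$ is true at $w$. The converse is immediate.
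\qed
\end{proof}

From now on $R_i$ refers to $\PP$. For $A\subseteq G$, let $\tp_A(w)$ be $w$ without its longest suffix in $A^*$. The \emph{$A$-block} of $w$ is $\tp_A(w)\cdot A^*$. The $A$-blocks partition $W$, and the partition becomes coarser as $A$ grows. A block has at most two elements if $\gamma(A)=0$, and it is a union of at most two rays if $\gamma(A)=1$.

\begin{lemma}\label{lem:shape}
Let $i$ be transitive. If no $j\subseteq i$ is reflexive, then $R_i(w)=w\cdot A_i^+$. Otherwise, $R_i(w)=\tp_{B_i}(w)\cdot A_i^*$.
\end{lemma}
\begin{proof}
Call $(w,w\cdot x)$ a forward $x$-step and its inverse a backward $x$-step. By induction along $\subset$, the following holds for every agent $i$. The relation $R_i$ contains all forward $A_i$-steps and backward $B_i$-steps, and each of its pairs is joined by a walk of such steps. It contains the identity if some $j\subseteq i$ is reflexive; otherwise $B_i=\emptyset$ and the walks can be taken nonempty. (Symmetric closure preserves this, because $B_i=A_i$ when $F(i)=\lo{S5}$.) For transitive $i$, this gives the first claim. In the second case, the walks from $w$ reach all of $\tp_{B_i}(w)\cdot A_i^*$. They cannot leave this set, since $\tp_{B_i}(w)$ does not end in a letter of $B_i$.
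\qed
\end{proof}

So for transitive $i$, the set $R_i(w)$ contains $w\cdot A_i^+$ and lies in the $A_i$-block of $w$. It is the whole block if $B_i=A_i\ne\emptyset$. Every remaining relation of $\PP$ is a union of relations of generators, relations of transitive agents, and possibly the identity.

\section{Upper Complexity Bounds}

We bound the number of types in $\PP$ and then apply Lemma \ref{lem:filt}. Fix a valuation of $v$ variables on $\PP$. Let $\nu(k)$ be the number of $k$-types that occur, or $2$ if only one occurs. If the rank $m$ is finite, let $C_{m+1}=G$ and $\nu_0(k)=1$, and for $1\le j\le m+1$ let $\nu_j(k)$ be the largest number of $k$-types in one $C_j$-block. Then $\nu_j(k)$ is nondecreasing in $j$ and in $k$, and $\nu(k)=\max\{2,\nu_{m+1}(k)\}$.

\begin{lemma}\label{lem:rec}
If the rank $m$ is finite, there is a constant $c\geq1$, independent of the valuation, such that $\nu_j(k+1)\le\nu(k)^{c\,\nu_{j-1}(k)}$ for all $k$ and $1\le j\le m+1$.
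\end{lemma}
\begin{proof}
Let $\tau_i(w)$ be the set of $k$-types in $R_i(w)$. The $(k+1)$-type of $w$ is determined by the $k$-types of $w$ and of the words $w\cdot x$, $x\in G$, together with the sets $\tau_i(w)$ for transitive $i$. We count the values of $\tau_i(w)$ as $w$ ranges over a $C_j$-block $X$.

If $\gamma(A_i)=0$, then $R_i(w)$ has one or two elements, so there are at most $\nu(k)^2$ values. Otherwise $A_i=C_l$ for some $l$. If $l<j$, then $\tau_i(w)$ is a nonempty set of at most $\nu_{j-1}(k)$ types, so there are at most $\nu(k)^{\nu_{j-1}(k)}$ values.

If $l\ge j$, then $X$ lies in one $A_i$-block. When $\gamma(A_i)=2$, we have $B_i=A_i$ because the rank is finite, so $\tau_i$ is constant on $X$. When $\gamma(A_i)=1$, the block is a union of at most two rays. By transitivity, $\tau_i(w)$ can only shrink along a ray, so it takes at most $2\nu(k)\le\nu(k)^2$ values. Multiplying these bounds proves the lemma.
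\qed
\end{proof}

\begin{proposition}\label{prp:size}
A satisfiable diamond-free formula with $v$ variables and depth $d\geq1$ has a model with $\exp_2(O(d))$ states if the rank is $0$, and with at most $\tow(\rho d+O(1))$ states otherwise.
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:filt} and \ref{lem:tree} it suffices to bound $\nu(d)$. At rank $0$ we have $\nu(k+1)\le\nu(k)^c$, which gives the claim.

Let $1\le m<\infty$, fix $k$, and put $Y=\nu(k)$. Lemma \ref{lem:rec} gives $\nu(k'+1)\le\nu(k')^{c\,\nu(k')}$ for all $k'$, so $\nu(k+j)\le\exp_j(Y^{O(1)})$ for $j\le m$. We claim that
\[
\nu_j(k+j)\le\exp_{j-1}(Y^{O(1)})\qquad(1\le j\le m+1).
\]
For $j=1$ this is Lemma \ref{lem:rec}. If it holds for $j\le m$, then
\[
\log\nu_{j+1}(k+j+1)\le c\cdot\nu_j(k+j)\cdot\log\nu(k+j)\le\exp_{j-1}(Y^{O(1)}),
\]
so it holds for $j+1$. Hence there is a constant $a\ge1$ such that, for all $k$,
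\[
\nu(k+m+1)\le\exp_m(\nu(k)^a).
\]
For large $Z$ we have $\exp_m(\sqrt Z)^{2a}\le\exp_m(Z)$. So for large $t$, $\nu(k)^{2a}\le\tow(t)$ implies $\nu(k+m+1)^{2a}\le\tow(t+m)$. Starting from $\nu(0)\le2^v$ and iterating $\lceil d/(m+1)\rceil$ times gives $\nu(d)\le\tow(\rho d+O(1))$.

At infinite rank, apply the same iteration to the trivial bound $\nu(k+1)\le2^{v+|N|\nu(k)}\le\exp_1(\nu(k)^{O(1)})$.
\qed
\end{proof}

When $\PP$ is a path we can save an exponential by changing the valuation.

\begin{proposition}\label{prp:path}
If $\gamma(G)=1$, then a satisfiable diamond-free formula $\phi$ with $v$ variables and depth $d\ge1$ has a model with $2^{O(d)}$ states.
\end{proposition}
\begin{proof}
Identify $W$ with $\mathbb N$ if $|G|=1$ and with $\mathbb Z$ if $|G|=2$, the root being $0$. Write $\preceq$ for the prefix order. The \emph{kind} of $a\in W$ consists of its sign, its parity, and $\min\{|a|,2\}$. By Lemma \ref{lem:shape},
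\[
R_i(a)=(a+\Delta)\cup U,
\]
where $\Delta\subseteq\{-1,0,1\}$ and $U$ is $\emptyset$, $\{b\mid a\prec b\}$, or $W$. Both $\Delta$ and the choice among these three options depend only on $i$ and the kind of $a$.

Let $\phi$ be true at $0$ under $V$. The \emph{color} of $a$ is its kind together with the variables true at $a$; integers outside $W$ are blank. The \emph{window} $\omega(a)$ is the sequence of colors of $a-d,\ldots,a+d$. There are $K=2^{O(d)}$ windows.

For each window $\omega$ of a nonnegative position, choose a window $\omega^+$ as follows. If $\omega$ has a last occurrence, $\omega^+$ is the window after that occurrence. Otherwise $\omega^+$ is a window that follows $\omega$ at infinitely many positive positions. Put $f(0)=0$ and $f(j+1)=b+1$, where $b\ge f(j)$ satisfies $\omega(b)=\omega(f(j))$ and $\omega(b+1)=\omega(b)^+$. If $W=\mathbb Z$, do the same in the negative direction. Then $f$ is strictly increasing, and by induction from the root it preserves kinds.

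Let $V'$ give $j$ the valuation that $V$ gives $f(j)$. The windows $\omega(f(j))$ and $\omega(f(j+1))$ agree on their overlap, so the window of $j$ under $V'$ is $\omega(f(j))$. On each side of the root every window determines the next. Thus the colors under $V'$ are periodic from distance $K$ on, with period at most $K$.

For $k\le d$, write $a'\,Z_k\,a$ if there is a witness $z\succeq a'$ such that, with $\delta=a-a'$:
\begin{itemize}
\item for every integer $b$ within distance $k$ of the segment from $a'$ to $z$, the color of $b$ under $V'$ is the color of $b+\delta$ under $V$;
\item $|z+\delta|\le|f(z)|$.
\end{itemize}
We always have $a'\,Z_k\,f(a')$, with witness $a'$.

\emph{Claim: if $k\ge1$, $a'\,Z_k\,a$, and $b'\in R_i(a')$, then $b'\,Z_{k-1}\,b$ for some $b\in R_i(a)$.}
The positions $a$ and $a'$ have the same kind. Write $R_i(a')=(a'+\Delta)\cup U$ and use the first case that applies.
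\begin{enumerate}
\item If $U=W$, take $b=f(b')$.
\item If $b'\preceq z$, take $b=b'+\delta$ and keep the witness $z$.
\item If $b'\in a'+\Delta$, then $b'$ is a child of $a'$ outside the segment, so $a'=z$ or $a'=a=0$. Either way $|a|\le|f(a')|$. Take $b=b'+\delta$ with witness $b'$, noting that $|b|=|a|+1\le|f(b')|$.
\item Otherwise $U$ is the set of proper extensions of $a'$, and we take $b=f(b')$. Either $a'=a=0$, or $z\prec b'$ and $|a|\le|z+\delta|\le|f(z)|<|f(b')|$. In both cases $a\prec b$.
\end{enumerate}

By the claim and induction, if $a'\,Z_k\,a$, then every diamond-free formula of depth at most $k$ that is true at $a$ under $V$ is true at $a'$ under $V'$. So $\phi$ is true at $0$ under $V'$. Finally, induction on $k$ with the description of $R_i$ shows that on each side the $k$-types under $V'$ are periodic from distance $K+k$ on, with the period of the colors. There are therefore $O(K+d)$ different $d$-types, and Lemma \ref{lem:filt} applies.
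\qed
\end{proof}

\section{Lower Complexity Bounds}

By Lemma \ref{lem:tree} we can work entirely in $\PP$. For a word $u=x_1\cdots x_k$ over $G$, let $\Box_u$ stand for $\Box_{x_1}\cdots\Box_{x_k}$. Then $\Box_u\psi$ is true at $w$ iff $\psi$ is true at $w\cdot u$.

An \emph{$x$-loop} is a word $u$ of length $6$ that ends in $x$ and for which $xu$ is reduced. Concatenations of $x$-loops are reduced. If $x\in A$ and $\gamma(A)\ge1$, there is an $x$-loop over $A$: take $(yx)^3$ with $y\in A\setminus\{x\}$, or $x^6$ if $A=\{x\}$. If $\gamma(A)=2$, there is a second one besides $(yx)^3$: take $(zx)^3$ for a third letter $z$, or $x^6$ if $F(x)=\lo{D}$, or $y^5x$ if $F(y)=\lo{D}$.

A subset of $W$ is \emph{aligned} if the lengths of its words are congruent modulo $3$ and its nonempty words all end in the same letter. No two of its words are at distance $2$ in the tree. A valuation is aligned if each variable is true on an aligned set.

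We first eliminate variables. As in \cite{Ach}, each variable is stored at an address below the current state, but our addresses have logarithmic length.

\begin{lemma}\label{lem:one}
Let $\gamma(G)=2$. There are efficiently computable diamond-free formulas $Q_j,\overline Q_j$ in one variable $p$, of length $O(\log(j+2))$, with the following property. Let $\phi$ be diamond-free in the variables $q_0,q_1,\ldots$, and let $\phi^1$ result from replacing the literals $q_j,\neg q_j$ by $Q_j,\overline Q_j$. If $\phi^1$ is satisfiable, so is $\phi$. If $\phi$ is true at the root of $\PP$ under an aligned valuation, then $\phi^1$ is satisfiable.
\end{lemma}
\begin{proof}
Fix generators $x\neq y$ and $x$-loops $u_0\neq u_1$. To form $\langle j\rangle$, write $j$ in binary, double each digit, put $01$ in front, and replace $0,1$ by $u_0,u_1$. No $\langle j\rangle$ is a suffix of another. Let $\kappa_j=x\langle2j\rangle$ and $\kappa_j'=yx\langle2j+1\rangle$. These words are reduced, and no word has two of them as suffixes. Put
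\[
Q_j=\Box_{\kappa_j}p\wedge\Box_{\kappa_j'}p,\qquad
\overline Q_j=\Box_{\kappa_j}\neg p\vee\Box_{\kappa_j'}\neg p.
\]
On $\PP$ these formulas are complementary. So if $\phi^1$ is true at the root, interpreting $q_j$ by $Q_j$ makes $\phi$ true there.

Conversely, let $V$ be aligned. Make $p$ true exactly at the words $w\cdot\kappa_j$ and $w\cdot\kappa'_j$ with $w\in V(q_j)$, $j\geq0$. Then $Q_j$ is true on $V(q_j)$. Suppose it is true at some $u\notin V(q_j)$. Since $u\cdot\kappa_j$ ends in $\kappa_j$, it equals $w\cdot\kappa_j$ for some $w\in V(q_j)$, and so $u\cdot x=w\cdot x$. As $u\ne w$, the two are joined by an $x$-edge of the tree. Likewise, a $y$-edge joins $u$ to some $w'\in V(q_j)$. Then $w$ and $w'$ are at distance $2$, a contradiction. So $Q_j$ defines exactly $V(q_j)$.
\qed
\end{proof}

\subsubsection*{Registers}

A register of level $\ell$ will be a list of bits, each tagged with its position. The tag is a register of level $\ell-1$. We first describe where the lists are placed.

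A \emph{stage} is a triple $\sigma=(i,s,e)$, where $i$ is long-range, $s$ is a positive power of a loop over $A_i$, and $e$ is either a word in $A_i^*$ or a single generator outside $A_i$. In the first case we let $[\sigma]=\Box_i$ and $R_\sigma(w)=R_i(w)$, and $\sigma$ has \emph{cost} $1$. In the second, $[\sigma]=\Box_i\Box_e$ and $R_\sigma(w)=R_i(w)\cdot e$, and the cost is $2$. In both cases, Lemma \ref{lem:shape} gives
\begin{equation}\label{eq:see}
w\cdot s^k\in R_i(w)\quad\text{and}\quad w\cdot s^ke\in R_\sigma(w)\qquad(w\in W,\ k\ge1).
\end{equation}

A \emph{scaffold} of height $H$ consists of an aligned set $X_H$ and stages $\sigma_H,\ldots,\sigma_1$, subject to the following. For $\sigma_\ell=(i,s,e)$, put $X_{\ell-1}=\{ws^ke\mid w\in X_\ell,\ k\ge1\}$. We require that these words are reduced, and that
\begin{equation}\label{eq:sep}
w's^ke\notin R_{\sigma_\ell}(w)\quad\text{for all distinct }w,w'\in X_\ell\text{ and all }k\ge1.
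\end{equation}
Since $3$ divides $|s|$, all sets $X_\ell$ are aligned, and so are the sets $\{ws^k\mid w\in X_\ell,\ k\ge1\}$.

Fix a scaffold and positive integers $n_0,\ldots,n_H$ with $n_\ell\le2^{n_{\ell-1}}$. A register of level $\ell$ has $n_\ell$ bits. We use variables $r_j$ for $j<n_0$, and $\fm{cell}_\ell,\fm{item}_\ell,\fm{val}_\ell$ for each level $\ell\ge1$. For a variable $q$, write $q^{(1)}=q$ and $q^{(0)}=\neg q$. Let $t[j]$ be the $j$th binary digit of $t$. Put $\fm{bit}_0(j,\beta)=r_j^{(\beta)}$ and $\fm{ok}_0=\top$, and for all $\ell$ and $t<2^{n_\ell}$,
\[
\fm{eq}_\ell(t)=\bigwedge_{j<n_\ell}\fm{bit}_\ell(j,t[j]),\qquad
\fm{ne}_\ell(t)=\bigvee_{j<n_\ell}\fm{bit}_\ell(j,1-t[j]).
\]
For $\ell\ge1$, $\sigma_\ell=(i,s,e)$, and $j<n_\ell$, put
\begin{align*}
\fm{bit}_\ell(j,\beta)={}&[\sigma_\ell]\big(\neg\fm{item}_\ell\vee\fm{ne}_{\ell-1}(j)\vee\fm{val}_\ell^{(\beta)}\big),\\
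\fm{next}_\ell(j)={}&\Box_s\big(\fm{cell}_\ell\wedge\Box_e(\fm{item}_\ell\wedge\fm{eq}_{\ell-1}(j))\big),\\
\fm{ok}_\ell={}&[\sigma_\ell](\neg\fm{item}_\ell\vee\fm{ok}_{\ell-1})\ \wedge\ \fm{next}_\ell(0)\\
&\wedge\ \Box_i\bigwedge_{0<j<n_\ell}\big(\neg\fm{cell}_\ell\vee\Box_e\fm{ne}_{\ell-1}(j-1)\vee\fm{next}_\ell(j)\big).
\end{align*}
The only boxes on the recursion from $\fm{bit}_\ell$ to $\fm{bit}_{\ell-1}$, or from $\fm{ok}_\ell$ to $\fm{ok}_{\ell-1}$, are those of $[\sigma_\ell]$. The boxes that build the lists therefore do not accumulate across levels.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item Under every valuation on $\PP$ and for every $j<n_H$, the formula $\fm{ok}_H\wedge\fm{bit}_H(j,0)\wedge\fm{bit}_H(j,1)$ is false at all states.
\item For every choice of numbers $t_w<2^{n_H}$, $w\in X_H$, there is an aligned valuation under which each $w\in X_H$ satisfies $\fm{ok}_H\wedge\fm{eq}_H(t_w)$.
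\end{enumerate}
\end{lemma}
\begin{proof}
We prove 1 for every level $\ell$ by induction; level $0$ is clear. The hypothesis for $\ell-1$ implies that no state satisfies $\fm{ok}_{\ell-1}\wedge\fm{eq}_{\ell-1}(j)\wedge\fm{ne}_{\ell-1}(j)$. Let $w\models\fm{ok}_\ell$ and $\sigma_\ell=(i,s,e)$. We show that $w\cdot s^j\models\fm{next}_\ell(j)$ for all $j<n_\ell$. This holds for $j=0$. If it holds for $j$, then $w\cdot s^{j+1}\models\fm{cell}_\ell$, and $u_j=w\cdot s^{j+1}e$ satisfies $\fm{item}_\ell\wedge\fm{eq}_{\ell-1}(j)$. By \eqref{eq:see}, $u_j$ also satisfies $\fm{ok}_{\ell-1}$, so it does not satisfy $\fm{ne}_{\ell-1}(j)$. If $j+1<n_\ell$, the last conjunct of $\fm{ok}_\ell$ and \eqref{eq:see} now give $w\cdot s^{j+1}\models\fm{next}_\ell(j+1)$. From what we showed about $u_j$, it follows that $w\models\fm{bit}_\ell(j,\beta)$ implies $u_j\models\fm{val}_\ell^{(\beta)}$. This cannot hold for both values of $\beta$.

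For 2, we define sets $Y_\ell\subseteq X_\ell$ and give each word in $Y_\ell$ a level-$\ell$ \emph{content}. Let $Y_H=X_H$, with contents $t_w$. Suppose that $\sigma_\ell=(i,s,e)$ and that $w\in Y_\ell$ has content $t$. For each $j<n_\ell$, put $ws^{j+1}e$ into $Y_{\ell-1}$ with content $j$. Make $\fm{item}_\ell$ true there, make $\fm{val}_\ell$ true there iff $t[j]=1$, and make $\fm{cell}_\ell$ true at $ws^{j+1}$. By \eqref{eq:see} and \eqref{eq:sep}, different pairs $(w,j)$ give different words. On $Y_0$, let the variables $r_j$ spell the content. All variables are false elsewhere, so the valuation is aligned.

We show by induction on $\ell$ that a word $w\in Y_\ell$ with content $t$ satisfies $\fm{ok}_\ell\wedge\fm{eq}_\ell(t)$, and hence $\fm{ne}_\ell(t')$ for every $t'\ne t$. Level $0$ is clear. By \eqref{eq:sep}, the only states in $R_{\sigma_\ell}(w)$ that satisfy $\fm{item}_\ell$ are the words $ws^{k+1}e$, $k<n_\ell$. Such a word satisfies $\fm{ne}_{\ell-1}(j)$ if $k\ne j$, and $\fm{val}_\ell^{(t[j])}$ if $k=j$. So $w\models\fm{bit}_\ell(j,t[j])$. The first two conjuncts of $\fm{ok}_\ell$ follow from the induction hypothesis. For the third, any state satisfying $\fm{cell}_\ell$ is $w's^{k+1}$ with $w'\in Y_\ell$ and $k<n_\ell$. It satisfies $\Box_e\fm{ne}_{\ell-1}(j-1)$ if $k\ne j-1$, and $\fm{next}_\ell(j)$ if $k=j-1$.
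\qed
\end{proof}

The rank tells us how cheap a scaffold can be. Note that positive rank implies $\gamma(G)=2$. A set of words is \emph{prefix-free} if none is a proper prefix of another.

\begin{lemma}\label{lem:scaf}
If $L$ has positive rank, there is a generator $z$ with the following property. For every $H$, every aligned prefix-free set of words ending in $z$ is the set $X_H$ of a scaffold of height $H$ and total cost at most $H/\rho$. The stages repeat a fixed cycle, and satisfy $|s|=6$ and $|e|\le6$.
\end{lemma}
\begin{proof}
In case (b) of Definition \ref{def:rank}, choose $z\in A_i\setminus B_i$ and distinct $z$-loops $s,e$ over $A_i$, and use the stage $(i,s,e)$ at every level. Each $X_\ell$ is then a prefix-free set of reduced words ending in $z$. For $w\in X_\ell$ we have $\tp_{B_i}(w)=w$, so $R_i(w)$ contains only extensions of $w$. This gives \eqref{eq:sep}.

For the other cases, consider a stage $(i,s,e)$ where $e$ is empty or a generator outside $A_i$. We claim that it meets the requirements whenever the words of $X_\ell$ end in a letter outside $A_i$. The words $ws^ke$ are then reduced, and $\tp_{A_i}(w)=w$ for $w\in X_\ell$. So distinct $w,w'\in X_\ell$ lie in different $A_i$-blocks, which proves \eqref{eq:sep} for empty $e$. If $e$ is a generator and $w's^ke=u\cdot e$ with $u\in R_i(w)$, then $u=w's^k$ or $u=w's^ke$. The first is impossible because the blocks differ. In the second, $u$ ends outside $A_i$ and lies in the block of $w$, so $u=w$. Then $|w|\equiv|w'|+1\pmod3$, contrary to alignment.

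In case (a), choose $y\in A_i\setminus A_j$ and $z\in A_j\setminus A_i$, a $y$-loop $s$ over $A_i$, and a $z$-loop $s'$ over $A_j$. Starting at level $H$, alternate $(i,s,\eps)$ and $(j,s',\eps)$. The claim applies at every level, and the cost is $H$.

For finite rank $m$, choose $z\in G\setminus C_m$. For $1\le k\le m$ choose a long-range agent $i_k$ with $A_{i_k}=C_k$, a letter $y_k\in C_k\setminus C_{k-1}$ (where $C_0=\emptyset$), and a $y_k$-loop $s_k$ over $C_k$. Starting at level $H$, repeat the cycle
\[
(i_m,s_m,\eps),\ \ldots,\ (i_2,s_2,\eps),\ (i_1,s_1,z).
\]
The words to which the stage of $i_k$ is applied end in $y_{k+1}$, or in $z$ if $k=m$, so the claim applies again. The cost is $H+\lfloor H/m\rfloor\le H/\rho$.
\qed
\end{proof}

\subsubsection*{Reductions}

For $g\in\{1,2\}$, let $\mathrm{Run}_g$ be the following problem. We are given propositional formulas $I$ and $C$ in negation normal form, on $n$ and $(g+1)n$ variables respectively, where $n\geq2$. We ask for a map $\lambda:\{1,\ldots,g\}^*\to\{0,1\}^n$ such that $I(\lambda(\eps))$ holds and $C(\lambda(\mu),\lambda(\mu1),\ldots,\lambda(\mu g))$ holds for every $\mu$.

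The problem $\mathrm{Run}_1$ is $\lo{PSPACE}$-hard and $\mathrm{Run}_2$ is $\lo{EXP}$-hard. Indeed, let $\lambda$ list configurations of a halting polynomial-space machine, deterministic for $g=1$ and alternating for $g=2$ \cite{CKS}. The formula $I$ fixes the initial configuration. The formula $C$ forbids rejecting configurations, repeats accepting ones, and otherwise asks for both successors of a universal configuration and for some successor of any other.

\begin{proposition}\label{prp:hard}
Let $L$ have positive rank, and let $i$ be a long-range agent with $\gamma(A_i)=g$. Then $\mathrm{Run}_g$ reduces in polynomial time to the satisfiability of diamond-free, 1-variable formulas of length at least $n$ and depth at most $\frac1\rho\log^*n+O(1)$.
\end{proposition}
\begin{proof}
Take $z$ from Lemma \ref{lem:scaf}. If $g=1$, let $t_1$ be a loop over $A_i$, and let $o=y\cdot z$ for some $y\in G\setminus A_i$; such a $y$ exists since $\gamma(G)=2$. If $g=2$, take distinct $x$-loops $u_0,u_1$ over $A_i$ for some $x\in A_i$, and let $t_1=u_0u_0$, $t_2=u_0u_1$, and $o=u_1\cdot z$. For $\mu=k_1\cdots k_l$ write $t_\mu=t_{k_1}\cdots t_{k_l}$. The words $t_\mu$ form an aligned set. The words $t_\mu o$ are distinct, reduced, and end in $z$, and they form an aligned prefix-free set.

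Let $H=\log^*n$ and take the scaffold of Lemma \ref{lem:scaf} with this last set as $X_H$. Put $n_H=n$ and $n_\ell=\tow(\ell)$ for $\ell<H$. In $I$ and $C$, replace each literal stating that bit $j$ of the first argument is $\beta$ by $\Box_o\fm{bit}_H(j,\beta)$. In $C$, replace the corresponding literal for the $k$th child by $\Box_{t_k}\Box_o\fm{bit}_H(j,\beta)$. Call the results $I^*$ and $C^*$. With a new variable $\fm{node}$, let
\[
\theta=\Box_o\fm{ok}_H\wedge C^*\wedge\bigwedge_{k=1}^g\Box_{t_k}\fm{node},\qquad
\phi=I^*\wedge\theta\wedge\Box_i(\neg\fm{node}\vee\theta).
\]

Suppose that $\phi$ is true at the root of $\PP$. Since $t_\mu\in R_i(\eps)$ for $\mu\ne\eps$, induction on $\mu$ shows that every $t_\mu$ satisfies $\theta$. Let bit $j$ of $\lambda(\mu)$ be $1$ iff $t_\mu o\models\fm{bit}_H(j,1)$. By Lemma \ref{lem:reg}(1), whenever the replacement of a literal is true, the literal is true under $\lambda$. As $I$ and $C$ are in negation normal form, $\lambda$ is a solution. Conversely, given a solution $\lambda$, store $\lambda(\mu)$ at $t_\mu o$ by Lemma \ref{lem:reg}(2), and make $\fm{node}$ true exactly at the words $t_\mu$. This valuation is aligned and makes $\phi$ true at the root. By Lemmas \ref{lem:tree} and \ref{lem:one}, $\phi^1$ is satisfiable iff a solution exists.

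The lengths of $\fm{eq}_\ell(t)$ and $\fm{ne}_\ell(t)$ are at most $2^{O(H)}n_0\cdots n_H$, which is polynomial in $n$. The formula $\fm{ok}_\ell$ contains one copy of $\fm{ok}_{\ell-1}$ and $O(n_\ell)$ formulas $\fm{eq}_{\ell-1}$ and $\fm{ne}_{\ell-1}$. So $\phi^1$ can be built in polynomial time. It has length at least $n$, because $\fm{ok}_H$ does.

For the depth, number the variables in the order $\fm{node}$, $r_0$, and then level by level. The replacements of the variables of level $\ell$ have depth $O(\log(\ell+2))$. Choose a constant $c_0$ such that this is at most $c_0+\ell-1$ for all $\ell\ge1$, and such that the replacements of $\fm{node}$ and $r_0$ have depth at most $c_0$. Let $D_\ell$ be $c_0$ plus the costs of $\sigma_1,\ldots,\sigma_\ell$, so that $D_{\ell-1}\ge c_0+\ell-1$. By induction, after the replacement $\fm{bit}_\ell$, $\fm{eq}_\ell$, and $\fm{ne}_\ell$ have depth at most $D_\ell$. The last two conjuncts of $\fm{ok}_\ell$ then have depth at most $D_{\ell-1}+13$, so by a second induction $\fm{ok}_\ell$ has depth at most $D_\ell+12$. Hence $\md(\phi^1)\le D_H+O(1)\le H/\rho+O(1)$.
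\qed
\end{proof}

For a logic of rank $0$, define $h=\gamma(G)+1$ if there is a long-range agent, and $h=\gamma(G)$ otherwise. Thus $h\le3$, and $h=0$ iff $\gamma(G)=0$. We write $\log^{(k)}$ for the $k$-fold logarithm, with $\log^{(0)}n=n$.

\begin{proposition}\label{prp:sat}
If $L$ has rank $0$ and $h\ge1$, then 3-SAT on $n$ variables reduces in polynomial time to the satisfiability of diamond-free, 1-variable formulas of depth $O(\log^{(h-1)}n)$.
\end{proposition}
\begin{proof}
Let $\theta$ be an instance in $q_0,\ldots,q_{n-1}$, and let $u$ be a loop over $G$. First suppose that no agent is long-range. If $\gamma(G)=1$, replace $q_j^{(\beta)}$ by $\Box_{u^j}p^{(\beta)}$. The words $u^j$ are distinct, so satisfiability is unchanged, and the depth is $O(n)$. If $\gamma(G)=2$, use $\theta^1$ from Lemma \ref{lem:one}. Its depth is $O(\log n)$, and a valuation that is false outside the root is aligned.

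Now let $i$ be long-range, so that $A_i=G$. Put $n_0=\lceil\log n\rceil$ and $n_1=n$. For any positive power $s$ of $u$, the set $X_1=\{\eps\}$ and the stage $(i,s,\eps)$ form a scaffold. Let $\phi=\fm{ok}_1\wedge\theta^*$, where $\theta^*$ replaces $q_j^{(\beta)}$ by $\fm{bit}_1(j,\beta)$. By Lemma \ref{lem:reg}, $\phi$ is satisfiable iff $\theta$ is. It has $k=n_0+3$ variables and depth at most $|s|+1$. The satisfying valuation constructed in that lemma is aligned and makes variables true only at powers of $s$.

If $\gamma(G)=2$, take $s=u$. Then $\phi^1$ has depth $O(\log k)=O(\log\log n)$.

If $\gamma(G)=1$, we use a marker pattern as in the treatment of $\lo{D}\op\lo{K4}$ in \cite{Ach}. Take $s=u^{2k+3}$ and call the variables of $\phi$ $p_1,\ldots,p_k$. Replace $p_j$ by $p\wedge\Box_up\wedge\Box_{u^{2j+1}}p$, and $\neg p_j$ by $\neg p\vee\Box_u\neg p\vee\Box_{u^{2j+1}}\neg p$. These formulas are complementary on $\PP$, so if the result is satisfiable, then $\phi$ is. For the converse, make $p$ true at all words $s^t$ and $s^tu$, at $s^tu^{2j+1}$ when $p_j$ is true at $s^t$, and nowhere else. Then $p\wedge\Box_up$ holds exactly at the powers of $s$, so each replacement defines the intended set. The depth is $O(k)=O(\log n)$.
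\qed
\end{proof}

\section{A Characterization by Rank}

We can now match the bounds. In both theorems, $L$ and $v\ge1$ are fixed, $\phi$ ranges over diamond-free formulas in $v$ variables, and $d=\max\{1,\md(\phi)\}$. All lower bounds hold already for $v=1$.

\begin{theorem}\label{thm:zero}
Let $L$ have rank $0$. If $h=0$, satisfiability is decidable in time $O(|\phi|)$. If $h\in\{1,2,3\}$, it is decidable in time $\exp_h(O(d))\cdot|\phi|$ and, assuming ETH, not in time $\exp_h(o(d))\cdot|\phi|^{O(1)}$.
\end{theorem}
\begin{proof}
If no agent is long-range, each $R_i$ relates only words at distance at most $1$. Truth at the root then depends only on the words of length at most $d$. There are at most $2$, $2d+1$, or $2^{O(d)}$ of them, according as $\gamma(G)$ is $0$, $1$, or $2$. We try all valuations on these words.

If some agent is long-range, then $h\in\{2,3\}$, and Propositions \ref{prp:path} and \ref{prp:size} give models with $s=\exp_{h-1}(O(d))$ states. All models with at most $s$ states can be tested in time $2^{O(s^2)}|\phi|$.

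By Proposition \ref{prp:sat}, an algorithm with running time $\exp_h(o(d))\cdot|\phi|^{O(1)}$ would solve 3-SAT in time $2^{o(n)}$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $L$ have positive rank. There is a constant $c$ for which the following hold.
\begin{enumerate}
\item Satisfiability is decidable in time $\tow(\rho d+c)\cdot|\phi|$. It is in $\lo{P}$ for formulas with $d\le\frac1\rho\log^*|\phi|-c$.
\item Satisfiability is $\lo{PSPACE}$-hard for formulas with $d\le\frac1\rho\log^*|\phi|+c$. Unless $\lo{P}=\lo{PSPACE}$, it is not decidable in time $\tow(\rho d-c)\cdot|\phi|^{O(1)}$.
\item If $\gamma(A_i)=2$ for some long-range agent $i$, then the restricted problem in 2 is $\lo{EXP}$-hard, and the time lower bound needs no assumption. This includes every logic of finite rank at least $2$.
\item Every satisfiable formula of depth at most $d$ has a model with at most $\tow(\rho d+c)$ states. For each $d$, some satisfiable formula of depth at most $d$ has no model with fewer than $\tow(\rho d-c)$ states.
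\end{enumerate}
\end{theorem}
\begin{proof}
Each statement stays true when $c$ is increased, so we may treat them separately. Proposition \ref{prp:size} gives the first half of 4. Testing all models of that size takes time $\tow(\rho d+O(1))\cdot|\phi|$. Since $\tow(\log^*n-1)\le n$, this is quadratic for the formulas in 1 when $c$ is large.

The hardness claims follow from Proposition \ref{prp:hard}. Its formulas satisfy $\tow(\rho d-c)\le n$ for large $c$, so an algorithm as in 2 would put $\mathrm{Run}_g$ in $\lo{P}$. For $g=2$ this contradicts the time hierarchy theorem. At finite rank $m\ge2$ we have $\gamma(C_2)=2$.

For the second half of 4, apply Proposition \ref{prp:hard} with $n=\tow(H)$ and $C=\top$, letting $I$ range over the $2^n$ conjunctions that fix all $n$ bits. We get $2^n$ satisfiable formulas of depth at most $H/\rho+O(1)$. The conjunction of the formulas for $I\neq I'$ is equivalent to the formula for $I\wedge I'$, which is unsatisfiable. So no pointed model satisfies two of them. Up to isomorphism there are $2^{O(s^2)}$ pointed 1-variable models with at most $s$ states, and hence one of the formulas needs $\Omega(\sqrt n)$ states. For large $d$, take $H=\lfloor\rho d\rfloor-O(1)$. For the remaining $d$, the claim is trivial once $c$ is large.
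\qed
\end{proof}

The diamond-free fragment of $\lo{D}_2\op\lo{K4}$ is in $\lo{EXP}$ \cite{Ach}, so we obtain the following.

\begin{corollary}
There is a constant $c$ such that $\lo{D}_2\op\lo{K4}$-satisfiability of diamond-free, 1-variable formulas of length $n$ is in $\lo{P}$ for depth at most $\log^*n-c$, and $\lo{EXP}$-complete for depth at most $\log^*n+c$.
\end{corollary}

\subsubsection*{Remarks}

Our reductions also show that, with no bound on the depth, the diamond-free, 1-variable fragment is $\lo{NP}$-hard whenever $\gamma(G)\ge1$. Unless $\lo{P}=\lo{NP}$, it is therefore in $\lo{P}$ exactly when $\gamma(G)=0$. This is the sufficient condition proved in \cite{Ach} before its general theorem. The last case of that theorem, as stated in the arXiv version, claims membership in $\lo{P}$ more widely, for instance for $\lo{D}$, and should be restricted accordingly. None of our proofs uses that theorem.

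\section{Final Remarks}

For the logics considered here, the rank determines how far the hardness results of \cite{Ach} can be pushed toward small depth. Of the four main examples of that paper, only $\lo{D}_2\op\lo{K4}$ has positive rank. The other three admit algorithms that are doubly exponential in the depth when the number of variables is fixed. Depth also separates $\lo{D}_2\op\lo{S5}$ from $\lo{D}_2\op\lo{K4}$: the dependence is at most triply exponential for the first and a tower of full height for the second.

We have not treated modal width, the other parameter proposed in \cite{Ach}. It would also be interesting to know which tower heights occur for diamond-free fragments of the larger family of regular grammar logics with converse \cite{DN}, once seriality is imposed. The ratios $m/(m+1)$ come from the chain $C_1\subsetneq\cdots\subsetneq C_m$, and other interaction axioms may produce other ratios.

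\end{document}
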